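# Backward Stepwise Elimination: A Sharp Threshold for Parallel Speedup, Batched Algorithms, and the Forward Case

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel implementations of backward stepwise elimination (BSE) accelerate each iteration but perform the iterations in sequence. We ask whether this is necessary. Consider BSE on $n$ linearly independent features, stopped when every deletion would raise the residual sum of squares by at least $\lambda$, and permit any deletion that costs less than $\alpha\lambda$. We show that the critical tolerance is the supermodularity ratio $\beta$. For fixed $1\le\alpha<\beta$, the problem is P-hard under a linear-size reduction, even for sparse designs with Gram condition number at most $\beta$. A polynomial saving in parallel time would therefore give the same saving for evaluating arbitrary Boolean circuits. For fixed $\alpha>\beta$ and bounded condition number, a randomized algorithm takes $\tilde O(\sqrt n)$ parallel time. If $R^2$ is supermodular and $\alpha>\beta$, then $O(\log n)$ refits produce a model lying between the exact BSE models at levels $\lambda$ and $\alpha\lambda$. This task is also P-hard for $\alpha<\beta$. For forward selection, the hardness and square-root results hold with the reciprocal of the submodularity ratio in place of $\beta$, up to a logarithmic dependence on the scale of the response.

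**Keywords** Regression · Variable selection · Supermodularity ratio · Parallel algorithms · P-completeness

## Introduction

Backward stepwise elimination fits a linear model and repeatedly discards the feature whose removal harms the fit least. Sauk and Sahinidis [17] studied its accuracy and its speed. They bounded its loss of accuracy through a *supermodularity ratio* $\beta$. Separately, they obtained speedups of up to five by evaluating all candidate deletions of an iteration in one GPU batch.

However many processors are available, their algorithm needs one batch for each deleted feature. A larger speedup requires parallelism across iterations. One might expect to obtain it by accepting deletions that are somewhat more expensive than the rule allows. We determine how much tolerance is needed in the worst case, and the answer is the ratio that Sauk and Sahinidis introduced to measure accuracy.

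Our results are the following.

1. With tolerance $\alpha<\beta$, BSE can simulate any Boolean circuit using a constant number of features per gate. In particular, exact BSE is P-complete on designs whose condition number is arbitrarily close to one. For batched deletion schemes, we also prove an unconditional lower bound of $\Omega(n)$ rounds.
2. When $R^2$ is supermodular, $O(\log n)$ refits approximate the BSE model within any fixed tolerance $\alpha>\beta$. This approximation problem thus passes from P-hard to NC at $\alpha=\beta$.
3. For arbitrary responses and designs of bounded condition number, any fixed tolerance $\alpha>\beta^{J-1}$ allows parallel time $\tilde O(n^{1/J})$. The output is a sequence of single deletions, each valid in the model from which it is made.
4. Forward stepwise selection (FSS) has analogous hardness and $n^{1/J}$ bounds, governed by the submodularity ratio.

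The next section gives definitions and reviews related work. The lower bounds follow, then the algorithms, and then the results for FSS. The last section lists what remains open.

## Literature Review

### Problem Formulation

Let $\mathbf A\in\mathbb Q^{m\times n}$ have full column rank, with $n\ge2$, and let $y\in\mathbb Q^m$. Put $\mathbf G=\mathbf A^T\mathbf A$ and $b=\mathbf A^Ty$. By *condition number* we mean that of $\mathbf G$, and $\kappa$ denotes an upper bound on it. For $S\subseteq[n]=\{1,\dots,n\}$, define

$$
\mathbf H(S)=\mathbf G_{SS}^{-1},\qquad x(S)=\mathbf H(S)b_S,\qquad f(S)=b_S^T\mathbf H(S)b_S .
$$

The least squares coefficients $x(S)$ are extended by zero outside $S$. The residual sum of squares is $\|y\|^2-f(S)$, so $f$ is proportional to $R^2$. Block inversion gives, for $E\subseteq S$,

$$
f(S)-f(S\setminus E)=x_E(S)^T\,[\mathbf H(S)_{EE}]^{-1}x_E(S). \tag{1}
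$$

In particular, the *cost* of deleting $i$ is

$$
c_i(S)=f(S)-f(S\setminus\{i\})=x_i(S)^2/H_{ii}(S). \tag{2}
$$

### Stepwise Elimination with a Tolerance

Fix a level $\lambda>0$. A model $S$ is *$\lambda$-stable* if $c_i(S)\ge\lambda$ for every $i\in S$. Exact BSE starts from $[n]$ and deletes a cheapest feature, breaking ties by index, until the model is $\lambda$-stable. We denote its output by $S_\lambda$. This is the usual significance-based stopping rule with a fixed variance estimate.

**Definition** For $\alpha\ge1$, an *$\alpha$-run* is a sequence of single deletions that starts from $[n]$, ends at a $\lambda$-stable model, and pays less than $\alpha\lambda$ at every step.

Exact BSE is a $1$-run. More generally, take any complete deletion order in which each step costs at most $\alpha$ times the current minimum. Cutting it at its first $\lambda$-stable model gives an $\alpha$-run, and the cut can be found in parallel. Our lower bounds therefore also apply to computing the entire path, as is done in [17].

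### Submodularity and Supermodularity

Following [17], with the maximum taken over all subset sizes, a problem has *supermodularity ratio at most* $\beta\ge1$ if

$$
\sum_{i\in E}c_i(S)\le\beta\,[f(S)-f(S\setminus E)]\qquad\text{for all }E\subseteq S. \tag{3}
$$

By (1), (2), and eigenvalue interlacing, (3) always holds with $\beta=\kappa$. It holds with $\beta=1$ exactly when $f$ is submodular. The forward counterpart of (3) is due to Das and Kempe [9]. Chekuri et al. [7] use a related parameter to analyze supermodular peeling.

The function $f$ is *supermodular* if $c_i(S)\le c_i(T)$ whenever $i\in S\subseteq T$. In that case, a deletion costing less than $\lambda$ can never remove the first member of a $\lambda$-stable set. Hence $S_\lambda$ contains every $\lambda$-stable set, and the output $S$ of any $\alpha$-run satisfies

$$
S_{\alpha\lambda}\subseteq S\subseteq S_\lambda . \tag{4}
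$$

For supermodular $f$, we call any set satisfying (4) an *$\alpha$-approximation* of the BSE model.

### Parallel Algorithms and P-Completeness

All our parallel algorithms use polynomial work, in expectation when they are randomized. *Depth* means parallel time, and $\tilde O$ hides powers of $\log L$, where $L$ is the input length. The class NC consists of problems solvable in polylogarithmic depth, and it includes rational linear algebra [6].

Evaluating a monotone Boolean circuit is P-complete [11, 12], so it is not in NC unless $\mathrm P=\mathrm{NC}$. We know of no polynomial-work algorithm that evaluates all circuits with $N$ gates in depth $O(N^{1-\varepsilon})$, for any $\varepsilon>0$.

The closest precedent for our threshold is due to Anderson and Mayr [2]. They showed that approximating the largest minimum degree of a subgraph is P-hard within factors below two, and in NC for factors above two. Their problem is solved by backward elimination on the edge-count function, for which (3) holds with $\beta=2$. Parallel graph peeling was developed further in [4, 10]. Vavasis [19] proved that Gaussian elimination with pivoting is P-complete.

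For regression, Couvreur and Bresler [8] and Ament and Gomes [1] give conditions under which BSE is optimal. Lin et al. [13] prove a conditional barrier for polynomial-time sparse least squares in terms of the condition number. Qian and Singer [15], building on adaptive submodular maximization [5], approximate the optimal objective in logarithmically many rounds. Their guarantee concerns the objective value and does not provide a stepwise sequence ending at a stable model. We are not aware of earlier results on the parallel complexity of that task.

## Algorithmic Analysis of BSE

**Theorem 1** *Fix $1\le\alpha<\beta$. There are a rational $\lambda$ and a logarithmic-space reduction that maps a monotone circuit with $N$ gates of fan-in at most two to a regression problem with the following properties.*

1. *Both $m$ and $n$ are $O(N)$. The matrix $\mathbf A$ has $O(N)$ nonzero entries, and all entries of $\mathbf A$ and $y$ come from a fixed finite set.*
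2. *The function $f$ is supermodular. The condition number, and hence the supermodularity ratio, is at most $\beta$.*
3. *Each gate has a designated feature. It belongs to $S_{\alpha\lambda}$ if the gate is true, and lies outside $S_\lambda$ if the gate is false.*

*Thus, on this class, computing an $\alpha$-run or an $\alpha$-approximation is P-hard. Depth $O(n^{1-\varepsilon})$ for either task, with $0<\varepsilon<1$, would give depth $O(N^{1-\varepsilon})$ for circuit evaluation.*

The construction uses a chain of features in which an interior deletion costs about $K^2$, while a deletion at an exposed end costs at most $K$. Such a chain survives if both ends are supported and unravels otherwise. Its condition number is at most $K$, which is what makes the threshold exact.

All our instances have $b\ge0$ and $\mathbf G=\mathbf I-\mathbf W$, where $\mathbf W$ is symmetric and entrywise nonnegative with $\|\mathbf W\|<1$. Then

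$$
\mathbf H(S)=\sum_{r\ge0}(\mathbf W_{SS})^r. \tag{5}
$$

It follows that $H_{ii}(S)\ge1$, and that $\mathbf H(S)$ and $x(S)$ are nonnegative and increase entrywise with $S$. Moreover, $f(S)$ is a sum of nonnegative weights over walks in $S$, and $c_i(S)$ is the weight of those walks that visit $i$. Hence $f$ is supermodular, a known property of such matrices [3].

Fix a rational $K>1$ and an integer $w\ge2$. Put $s=1-1/K$ and

$$
P_{ij}=(w-|i-j|)_+/w^2,\qquad i,j\in\mathbb Z .
$$

This kernel is the autocorrelation of a uniform distribution on $w$ points. It is positive semidefinite, its rows sum to one, and its entries are at most $1/w$. For finite $Y\subset\mathbb Z$, let

$$
\mathbf Q_Y=(\mathbf I-s\mathbf P_{YY})^{-1},\qquad F(Y)=\mathbf 1^T\mathbf Q_Y\mathbf 1 .
$$

**Lemma 1** *Let $i\in Y$.*

*(a) Row $i$ of $\mathbf Q_Y$ sums to at most $K$. Positions at distance at least $d$ from $i$ contribute at most $Ks^{d/w}$ to this sum.*

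*(b) If $Y$ contains every integer within distance $d$ of $i$, then the row sum is at least $K(1-s^{d/w})$.*

*(c) The increments $\Delta_t=F([t])-F([t-1])$ increase to $K$. If $i$ is the smallest or largest element of $Y$, then*

$$
(\mathbf Q_Y\mathbf 1)_i^2/(\mathbf Q_Y)_{ii}\le K .
$$

*Proof* The walks of length $r$ from $i$ in $\mathbb Z$ have total weight $s^r$, and each step moves by less than $w$. Summing geometric series proves (a) and (b). These imply $F([t])/t\to K$.

By translation invariance, $\Delta_t$ is the weight of the walks in $\{1-t,\dots,0\}$ that visit $0$. It is therefore nondecreasing, and its limit must be $K$. By (2), the quotient in (c) is the weight of the walks in $Y$ that visit $i$. Enlarging $Y$ to an interval with endpoint $i$ bounds this weight by some $\Delta_t$. □

*Proof of Theorem 1* By inserting OR gates with a single input, we may assume that each gate feeds at most two others. This increases the size by a constant factor. Choose rationals $K,\lambda$ and then an integer $w$ so that

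$$
\alpha<K<\beta,\qquad K<\lambda<K^2/\alpha,\qquad \frac{K^2}{1+3K/w}>\alpha\lambda . \tag{6}
$$

Let $M$ be a large integer. Below, $o(1)$ refers to $M\to\infty$, uniformly over circuits and models. At the end, $M$ is fixed.

*Construction.* Each gate receives a block of features in positions $1,\dots,3M$. Its two *ends* are the first $w$ and the last $w$ positions. Its *middle* consists of positions $M+1,\dots,2M$. The ends have supporters as follows:

- both ends of an OR gate are supported by each of its inputs;
- the left end of an AND gate is supported by its first input, and the right end by its second;
- a true constant supports both of its own ends;
- a false constant has no supporters.

Whenever a gate $u$ supports an end, we add a *link*: set $D_{ij}=1/M$ for $i$ in that end and $j$ in the middle of $u$. All other entries of $\mathbf D$ vanish. Let $\mathbf P$ now denote the block diagonal matrix with the above kernel on each block, and put

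$$
\mathbf W=s\mathbf P+\mathbf D+\mathbf D^T,\qquad b=\mathbf 1 .
$$

The row sums of $\mathbf D$ are at most $2$, and its column sums are at most $6w/M$. Hence $\|\mathbf D\|\le\sqrt{12w/M}=o(1)$. The spectrum of $\mathbf G$ therefore lies in $[1/K-o(1),\,1+o(1)]$, which proves property 2.

Since $\mathbf G^{-1}=\mathbf I+\mathbf W+\mathbf W\mathbf G^{-1}\mathbf W$ and $\|\mathbf We_i\|\le w^{-1/2}+o(1)$, for large $M$ we also have

$$
1\le H_{ii}(S)\le(\mathbf G^{-1})_{ii}\le1+3K/w . \tag{7}
$$

*Bounded coefficients.* Let $Y$ be the part of a model $S$ in one block, and write $x=x(S)$. The normal equations give

$$
x_Y=\mathbf Q_Y\,(b+\mathbf Dx+\mathbf D^Tx)_Y . \tag{8}
$$

Let $X$ be the largest coefficient of the full model. The entries of $\mathbf D^Tx$ are $o(1)X$. The vector $\mathbf Dx$ is bounded by $2X$ and vanishes off the ends. By Lemma 1(a), coefficients in the middles are at most $K+o(1)X$. Using this bound in (8) gives $X\le K(1+2K)+o(1)X$. Thus $X=O(1)$, and $X$ bounds the coefficients of every model.

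*True gates survive.* Let $T$ be the union of the blocks of true gates. Every row of $\mathbf W_{TT}$ sums to at least $s$. Off the ends, the kernel supplies this amount. On the ends, a true supporter supplies $1$. By (5), $x_i(T)\ge K$ for all $i\in T$. By (2), (6), and (7), $T$ is $\alpha\lambda$-stable. Hence $T\subseteq S_{\alpha\lambda}$.

*False gates are deleted.* We show, in topological order, that $S=S_\lambda$ misses the middle of every false gate. Such a gate has an end with no true supporter. By symmetry, take it to be the left end. By induction, $\mathbf Dx(S)$ vanishes there.

Let $Y$ be the part of $S$ in this block, and suppose that its smallest position is $i\le2M$. The right end is at distance at least $M-w$ from $i$. By (8) and Lemma 1(a),

$$
x_i(S)\le(\mathbf Q_Y\mathbf 1)_i+o(1).
$$

Also $H_{ii}(S)\ge(\mathbf Q_Y)_{ii}\ge1$ by (5). Lemma 1(c) now gives $\sqrt{c_i(S)}\le\sqrt K+o(1)<\sqrt\lambda$, contradicting stability. Any middle feature therefore satisfies property 3.

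*Rational data.* Let $\zeta=1/(10K)$. For each link $e$, with matrix $\mathbf D_e$, form $\zeta\mathbf I-\mathbf D_e-\mathbf D_e^T$ on the one or two blocks that it meets. For a block meeting $r\le8$ links, form $(1-r\zeta)\mathbf I-s\mathbf P$ on that block. For large fixed $M$, these matrices are positive definite, come from a finite list, and sum to $\mathbf G$.

Each of them equals $\mathbf B^T\mathbf B$ for a rational $\mathbf B$, by the $LDL^T$ factorization and the four-square theorem. Stack these factors to obtain $\mathbf A$. Set $y=0$ on the rows belonging to links, and $y=\mathbf B(\mathbf B^T\mathbf B)^{-1}b_v$ on the rows belonging to block $v$. Then $\mathbf A^T\mathbf A=\mathbf G$ and $\mathbf A^Ty=b$. The construction only copies fixed tables, so it takes logarithmic space and satisfies property 1. □

Taking $\alpha=1$ shows that deciding whether exact BSE retains a given feature is P-complete, for every fixed bound $\kappa>1$.

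Even the size of the model is hard to estimate. Neither end of a false OR gate has a true supporter, so the argument above removes its entire block. Append a polynomially long path of single-input OR gates to the output of the circuit. For any fixed $0<\varepsilon<1$, it is then P-hard to distinguish $|S_\lambda|\le n^\varepsilon$ from $|S_{\alpha\lambda}|\ge n-n^\varepsilon$.

A single chain also gives a bound that needs no complexity assumption. A *batched scheme* works in rounds, and in each round deletes only features whose cost at the start of that round is below $\alpha\lambda$. It may choose among them using unlimited computation.

**Proposition 1** *For fixed $1\le\alpha<\beta$, there are supermodular problems with condition number at most $\beta$ on which every batched scheme needs $\Omega(n)$ rounds to reach an $\alpha$-approximation.*

*Proof* Use (6) with $\mathbf G=\mathbf I-s\mathbf P_{[n][n]}$ and $b=\mathbf 1$. Lemma 1(c) gives $S_\lambda=\emptyset$. By Lemma 1(b) and (7), there is a constant $d$ such that $c_i(S)\ge\alpha\lambda$ whenever $S$ contains all integers within distance $d$ of $i$. The intact central interval therefore loses at most $2d$ features per round. □

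## Batched Algorithms for BSE

### Supermodular Problems

For supermodular $f$, a simple scheme matches the lower bound. Its analysis adapts the counting argument used for parallel graph peeling [2, 4, 10].

**Algorithm 1** Simultaneous elimination

```
1: S ← [n]
2: repeat 1 + ⌊log n / log(α/β)⌋ times
3:     fit the model S
4:     S ← { i ∈ S : c_i(S) ≥ αλ }
5: return S
```

**Theorem 2** *If $f$ is supermodular and satisfies (3), and $\alpha>\beta$, then Algorithm 1 returns an $\alpha$-approximation. For fixed $\alpha>\beta$, this problem is in NC, with no restriction on the condition number.*

*Proof* Supermodularity preserves $S_{\alpha\lambda}\subseteq S$ in every round. Let $E=S\setminus S_\lambda$, and imagine deleting $E$ from $S$ in the order used by exact BSE. Each feature is then deleted from a subset of the model from which exact BSE deleted it, so it costs less than $\lambda$. By (3),

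$$
\sum_{i\in E}c_i(S)\le\beta\lambda|E| .
$$

At most $(\beta/\alpha)|E|$ members of $E$ survive the round. After the stated number of rounds, none remains. □

### Constructing a Batch

Without supermodularity, deleting one cheap feature can make another expensive. Dropping the offending features from a proposed batch may create new offenders. We need a long list in which *every* deletion keeps nearly its original cost.

Put $\ell=\lceil\log_2n\rceil+2$. We use the following consequence of a theorem of Tropp [18, Theorem 1.1]. Let $\mathbf W$ be symmetric, of order at most $n$, with zero diagonal. Let $V$ contain each index independently with probability $p$. Then, for an absolute constant $C_0$,

$$
\mathbb E\|\mathbf W_{VV}\|\le C_0\Big(\ell\max_{i,j}|W_{ij}|+\sqrt{p\ell}\,\max_j\|\mathbf We_j\|+p\|\mathbf W\|\Big). \tag{9}
$$

**Lemma 2** *Let $\mathbf C$ be positive definite with unit diagonal and $\|\mathbf C\|\le\kappa$, indexed by a nonempty set $U$ with $|U|\le n$. Let $z\in[-1,1]^U$ and $0<\eta\le1$, and write $\varphi(B)=z_B^T\mathbf C_{BB}^{-1}z_B$. In expected depth $\tilde O(1)$, one can find an ordered list $E\subseteq U$ with*

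$$
|E|\ge\rho|U|,\qquad \rho=c\,\eta^4/(\kappa^2\ell^{15}),
$$

*such that every prefix $B$ of $E$, with last element $i$, satisfies*

$$
\big|\varphi(B)-\varphi(B\setminus\{i\})-z_i^2\big|\le\eta . \tag{10}
$$

*Here $c>0$ is an absolute constant.*

*Proof* Set $\mathbf W=\mathbf C-\mathbf I$, $\tau=\eta/(4\ell^2)$, and $\delta=\tau/(12\ell)$.

*Step 1: a nearly orthogonal subset.* We have $\|\mathbf W\|\le\kappa$ and $\|\mathbf We_j\|^2\le(\mathbf C^2)_{jj}\le\kappa$. Let $\nu=c_1\delta/\ell$, where $c_1$ is a small absolute constant. The graph joining $i$ and $j$ when $|W_{ij}|>\nu$ has degree at most $\kappa/\nu^2$. A maximal independent set $U'$ can be found in NC [14], and $|U'|\ge\nu^2|U|/(2\kappa)$.

Let $p=c_1^2\delta^2/(\kappa\ell)$. If $p|U'|<8$, let $V$ be a singleton. Otherwise, sample $V$ from $U'$ with probability $p$. For small $c_1$, (9) gives $\mathbb E\|\mathbf W_{VV}\|\le\delta/10$. By the inequalities of Markov and Chebyshev, with probability at least $2/5$,

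$$
\|\mathbf W_{VV}\|\le\delta,\qquad |V|\ge p|U'|/8\ge2\rho|U| . \tag{11}
$$

Assume (11), restrict all matrices to $V$, and label its elements $1,\dots,|V|$.

*Step 2: controlling all prefixes at once.* We use the dyadic decomposition behind the Rademacher–Menshov inequality [16]. For a sequence $g$ on $\{0,\dots,2^{\ell-2}\}$, define the Hilbert norm

$$
\|g\|_*^2=g(0)^2+\sum_{(t,t']\text{ dyadic}}\big(g(t')-g(t)\big)^2 .
$$

There are $\ell-1$ dyadic levels. Each value $g(t)$ is $g(0)$ plus at most one increment per level, so

$$
\max_t|g(t)|\le\sqrt\ell\,\|g\|_* . \tag{12}
$$

Now multiply $g$ by the indicator of $\{t\ge i\}$, where $i\ge1$. Each increment is preserved or becomes zero, except for one per level, which becomes a value of $g$. By (12), this multiplication has operator norm at most $\sqrt{1+(\ell-1)\ell}\le\ell$.

Give families $g=(g_i)_{i\in V}$ of sequences the norm $\|g\|^2=\sum_i\|g_i\|_*^2$. Applying $\mathbf W$ at each time is an operator of norm at most $\delta$. For $E\subseteq V$, the operator

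$$
(\Pi_Eg)_i(t)=\mathbf 1\{i\in E,\ i\le t\}\,g_i(t)
$$

has norm at most $\ell$. We regard $z$ as a family of constant sequences, so that $\|z_i\|_*\le1$.

For $B=E\cap[t]$, let $v^E(t)$ be $\mathbf C_{BB}^{-1}z_B$, extended by zero. Put $d^E=\mathbf Wv^E$. The equations defining $v^E$ become

$$
v^E=\Pi_E(z-d^E),\qquad d^E=\mathbf W\Pi_E(z-d^E). \tag{13}
$$

Since $\delta\ell\le1/2$, we get $\|d^V\|\le2\delta\ell\sqrt{|V|}$. If $R\subseteq E$ and $E'=E\setminus R$, subtracting two instances of (13) gives

$$
d^{E'}-d^E=-\mathbf W\Pi_{E'}(d^{E'}-d^E)-\mathbf W\Pi_R(z-d^E).
$$

Consequently,

$$
\|d^{E'}-d^E\|\le2\delta\ell\Big(\sum_{i\in R}\|z_i-d_i^E\|_*^2\Big)^{1/2}. \tag{14}
$$

*Step 3: pruning with a slowly rising threshold.* Start with $E_0=V$. For $r=0,\dots,\ell-1$, put

$$
R_r=\{i\in E_r:\|d_i^{E_r}\|_*>(r+1)\tau\},\qquad E_{r+1}=E_r\setminus R_r,
$$

$$
\Phi_r^2=\sum_{i\in E_r}\big(\|d_i^{E_r}\|_*-r\tau\big)_+^2 .
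$$

For $i\in R_r$, the excess $\|d_i^{E_r}\|_*-r\tau$ is greater than $\tau$. Hence $|R_r|\le\Phi_r^2/\tau^2$. Since $r\tau\le1$, the norm $\|z_i-d_i^{E_r}\|_*$ is at most $2$ plus this excess, and so at most $3/\tau$ times the excess.

Members of $E_{r+1}$ satisfy $\|d_i^{E_r}\|_*\le(r+1)\tau$. Therefore (14) yields

$$
\Phi_{r+1}\le\|d^{E_{r+1}}-d^{E_r}\|\le\frac{6\delta\ell}{\tau}\,\Phi_r=\frac{\Phi_r}{2}.
$$

As $\Phi_0\le\tau\sqrt{|V|}/6$, we obtain $|R_r|\le4^{-r}|V|/36$. Thus $R_{\ell-1}$ is empty, and $E=E_{\ell-1}$ contains more than half of $V$.

For $i\in E$, (12) and (13) give $|v_i^E(i)-z_i|\le\ell^{3/2}\tau\le\eta/4$. For the prefix $B$ ending at $i$, block inversion gives

$$
\varphi(B)-\varphi(B\setminus\{i\})=v_i^E(i)^2/(\mathbf C_{BB}^{-1})_{ii}.
$$

By (11) and the unit diagonal, $1/(\mathbf C_{BB}^{-1})_{ii}$ lies in $[1-\delta,1]$. The error in (10) is therefore at most $9\eta/16+2\delta\le\eta$.

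Each pruning step solves one linear system per prefix, all in parallel. At the end, we check the length of the list and (10), and restart if either fails. The expected number of attempts is at most $5/2$. □

In our applications, $\mathbf C$ and $z$ come from rational data by diagonal normalization. The square roots cancel when the tested quantities are squared, so all tests can be made in exact rational arithmetic.

### Batched BSE for General Problems

The algorithm first deletes aggressively until few cheap features remain, and then lowers its threshold by a factor slightly greater than $\beta$. Inequality (3) shows that few deletions can follow.

Let $\eta=\varepsilon/(8J)$, and define

$$
\theta_j=\lambda\big(\beta(1+\eta)^2\big)^{J-j},\qquad n_j=n^{1-j/J}.
$$

**Algorithm 2** Batched BSE with decreasing thresholds

```
1: S ← [n]
2: for j = 1, ..., J do
3:     while U = { i ∈ S : c_i(S) < θ_j } has at least n_j elements do
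4:         C ← H(S)_UU, rescaled to have unit diagonal
5:         z_i ← x_i(S) / sqrt(θ_j H_ii(S)) for i ∈ U
6:         obtain a list E from Lemma 2
7:         append E to the output and set S ← S \ E
```

**Theorem 3** *Suppose that (3) holds and that the condition number is at most $\kappa$, with $\beta$ and $\kappa$ given. Let $0<\varepsilon\le1$, and let $J$ be an integer with $1\le J\le\lceil\log_2n\rceil$. Algorithm 2 returns an $\alpha$-run for $\alpha=(1+\varepsilon)\beta^{J-1}$, in expected depth*

$$
\kappa^2\,n^{1/J}\,(\varepsilon^{-1}\log L)^{O(1)} .
$$

*Proof* Interlacing gives $\|\mathbf C\|\le\kappa$. By (1), deleting a prefix $B$ from $S$ costs $\theta_j\varphi(B)$. Hence (10) shows that each deletion in stage $j$ costs at most

$$
(1+\eta)\theta_j\le(1+\eta)^{2J-1}\beta^{J-1}\lambda<\alpha\lambda .
$$

Since $\theta_J=\lambda$ and $n_J=1$, the final model is $\lambda$-stable.

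Let $S$ be the model at the end of stage $j<J$, and let $E$ contain all features deleted in stage $j+1$. Fewer than $n_j$ features of $S$ cost less than $\theta_j$. By (3),

$$
\theta_j(|E|-n_j)\le\sum_{i\in E}c_i(S)\le\beta(1+\eta)\theta_{j+1}|E|=\frac{\theta_j|E|}{1+\eta}.
$$

Thus $|E|\le2n_j/\eta$. The first stage deletes at most $n_0=n$ features.

Each batch in stage $j$ deletes at least $\rho n_j$ features. Every stage therefore has at most $2n^{1/J}/(\eta\rho)$ batches, and Lemma 2 gives the stated depth. □

Take $J=2$ and bounded $\kappa$. Every fixed $\alpha>\beta$ then allows depth $\tilde O(\sqrt n)$. Algorithm 2 is a batched scheme, so Proposition 1 shows unconditionally that $\beta$ is the threshold at which such schemes pass from linear to sublinear numbers of rounds. If $f$ is submodular and $\kappa$ is bounded, choosing $\beta=1$ and $J=\lceil\log_2n\rceil$ gives polylogarithmic expected depth for every fixed $\alpha>1$.

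## Forward Stepwise Selection

For $i\notin S$, define the *gain*

$$
g_i(S)=f(S\cup\{i\})-f(S)=\big(b-\mathbf Gx(S)\big)_i^2\,H_{ii}(S\cup\{i\}). \tag{15}
$$

A *forward $\alpha$-run* starts from the empty model, adds one feature at a time with gain greater than $\lambda$, and ends with all gains at most $\alpha\lambda$. The submodularity ratio [9] is at least $1/\beta$ if

$$
f(S\cup E)-f(S)\le\beta\sum_{i\in E}g_i(S)\qquad\text{whenever }E\cap S=\emptyset . \tag{16}
$$

The joint gain has the form (1), with $b-\mathbf Gx(S)$ in place of $x(S)$ and the Schur complement of $\mathbf G_{SS}$ in place of $\mathbf H(S)$. Hence (16) holds with $\beta=\kappa$, and Lemma 2 applies to additions.

**Theorem 4** *(a) Fix $1\le\alpha<\beta$. Computing a forward $\alpha$-run is P-hard under a linear-size reduction, even when the condition number is at most $\beta$.*

*(b) Suppose that (16) holds with a given $1\le\beta\le\kappa$, and let $\varepsilon,J$ be as in Theorem 3. A forward $(1+\varepsilon)\beta^{J-1}$-run can be computed in expected depth*

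$$
\kappa^3\,n^{1/J}\log(2+\|y\|^2/\lambda)\,(\varepsilon^{-1}\log L)^{O(1)} .
$$

*Proof of (a)* Arrange that each gate feeds at most two others and that the inputs of every AND gate are distinct OR gates. Choose rationals $\alpha<K<\beta$ and $1<\lambda<K/\alpha$. Choose $w$ with $1+3K/w<\lambda$, and then $w'$ with $\Delta_{w'}>\alpha\lambda$.

Gate $v$ receives a block of length $3M_v$, where $M_v=M$ for AND gates and $M_v=M^2$ otherwise. Its *middle* is the middle third, and its *start* consists of the first $w'$ positions. Set $b=0$ on AND blocks and $b=1$ elsewhere, except that $b=K$ on the start of a true constant. There are two kinds of links from $u$ to $v$, with $j$ ranging over the middle of $u$:

- an *ignition* link sets $D_{ij}=1/M_u$ for $i$ in the start of $v$;
- a *supply* link sets $D_{ij}=1/(KM_u)$ for all $i$ in block $v$.

An OR gate has an ignition link from each input. An AND gate has an ignition link from its first input and a supply link from its second.

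Put $\mathbf W=s\mathbf P+\mathbf D+\mathbf D^T$. The row sums of $\mathbf D$ are at most $2$, and its column sums are $O(1/M)$. The spectral bound, (7), (8), and the rational realization therefore hold as in Theorem 1.

Let $X$ again be the largest coefficient of the full model. By (8) and Lemma 1(a), middle coefficients are at most $K+o(1)(1+X)$. This follows first for OR gates and constants, and then for AND gates through their supply links. Thus $X\le3K^2+o(1)(1+X)$. So $X=O(1)$, and middle coefficients are at most $K+o(1)$ in every model.

*False gates are not selected.* Let $Z$ contain the whole block of each false gate, with one exception: for a false AND gate whose first input is true, include only the last two thirds. Let $T=[n]\setminus Z$. For $i\in Z$, the quantity $b_i+(\mathbf Wx(T))_i$ is at most $1+o(1)$, as the following cases show. In each case, $\mathbf D^Tx(T)$ contributes $o(1)$.

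- In a false OR or constant block, $b_i=1$, and neither the block nor its input middles meet $T$.
- In an AND block with false first input, only the supply link contributes, and it gives at most $1+o(1)$.
- In the exceptional AND blocks, there is no supply. By Lemma 1(a), the effect of ignition is $o(1)$ beyond position $M/2$.

By (7) and (15), $g_i(T)<\lambda$ for all $i\in Z$. By supermodularity, no run selects a feature of $Z$.

*True gates are selected.* Let $S$ be the final model. We show in topological order that it contains each true block, and that the coefficients in the middle of that block are at least $K-o(1)$.

Put $h=b+(\mathbf D+\mathbf D^T)x(S)$. By induction, $h\ge1-o(1)$ throughout the block, and $h\ge K-o(1)$ on its start. A missing feature of the start would have gain at least $K^2-o(1)>\alpha\lambda$.

Suppose instead that the first missing position is $i>w'$. The coefficients in positions $[i-1]$ are at least $(1-o(1))\mathbf Q_{[i-1]}\mathbf 1$, and $H_{ii}(S\cup\{i\})\ge(\mathbf Q_{[i]})_{ii}$. Comparing (15) with the same formula for an isolated chain gives

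$$
g_i(S)\ge(1-o(1))\Delta_i>\alpha\lambda .
$$

Both cases contradict termination, so the whole block is selected. Lemma 1(b) and (8) give the bound on its middle. The errors do not accumulate along the circuit, since $h\ge1$ exactly on OR and constant blocks. Thus $S$ determines the value of every gate.

*Proof of (b)* Keep $\eta$, $\rho$, and $n_j$ as before. Put $q=1-2\eta$ and

$$
\theta_j=\lambda q^{-1}(\beta q^{-2})^{j-1}.
$$

In stage $j$, let $\mu$ be the sum of the current gains exceeding $\theta_j$. The stage continues while $\mu\ge n_j\theta_j$.

Split these gains into dyadic classes $(\theta/2,\theta]$, starting from the largest gain. Gains below $1/(2n)$ times the largest contribute at most $\mu/2$. Some class therefore has total gain at least $\mu/(2\ell)$. Apply Lemma 2 to this class, with gains normalized by $\theta$. Each listed feature keeps at least a fraction $q$ of its gain, and the batch increases $f$ by at least $\rho\mu/(8\ell)$.

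Every addition gains more than $q\theta_j\ge\lambda$. Since $n_J=1$, all final gains are at most $\theta_J\le(1+\varepsilon)\beta^{J-1}\lambda$. The output is therefore a valid run.

During the first stage, (16) gives

$$
\lambda<f([n])-f(S)\le\beta(\mu+n\theta_1)\le2\beta n^{1/J}\mu .
$$

Each batch thus reduces $f([n])-f(S)$ by a fraction of at least $\rho/(16\ell\beta n^{1/J})$. The stage has $O(\beta\ell\rho^{-1}n^{1/J}\log(2+\|y\|^2/\lambda))$ batches.

Suppose that stage $j+1$ adds a set $E$ and increases $f$ by $\Gamma$. Then $|E|\le\Gamma/(q\theta_{j+1})$. Applying (16) at the end of stage $j$ yields

$$
\Gamma\le\beta\theta_j(|E|+n_j)\le q\Gamma+n_j\theta_{j+1}.
$$

Hence $\Gamma\le n_j\theta_{j+1}/(2\eta)$, and the stage has at most $4\ell n^{1/J}/(\eta\rho)$ batches. □

## Conclusions

For problems of bounded condition number, the supermodularity ratio is the worst-case tolerance needed to parallelize backward elimination across iterations. Below it, sparse problems can encode arbitrary circuits, and batched schemes need a linear number of rounds. Above it, $\tilde O(\sqrt n)$ depth suffices for a valid run. For supermodular problems, logarithmically many refits suffice to approximate the selected model. The submodularity ratio plays the corresponding role for forward runs.

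The lower bounds for unrestricted parallel algorithms are relative to the difficulty of circuit evaluation. The logarithmic factors in Algorithm 2 are large, and we make no claim about its practical speed. We have not settled the boundary case $\alpha=\beta$, or whether the exponent $1/J$ can be improved for general problems.
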